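# Inverse linear programming with adjustable costs, matrix and right-hand side

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang and Liu showed that the least $l_1$ change of the costs which makes a given solution of an LP problem optimal is found by another LP problem. We extend their theorem to the nonconvex problem in which the matrix and the right-hand side may change as well. The LP problem has equality constraints and fixed bounds on the variables. The weight of each constraint coefficient is a row weight times a column weight, which includes unit weights. If the given point is feasible, at most one equation needs to change, and for rational data there is a fully polynomial approximation scheme. If the point satisfies only the bounds, we obtain the ratio $2+\varepsilon$. In both cases the error is additive when the infimum is zero. Unless P = NP, the first problem cannot be solved exactly in polynomial time, and the constant 2 cannot be lowered. Under the same assumption no constant ratio is possible for an $l_p$ norm with $p>1$, or for arbitrary $l_1$ weights.

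*Keywords:* Inverse problem; Linear programming; Matrix adjustment; Approximation scheme; Computational complexity

*AMS classification:* 90C05, 90C31, 90C32, 90C60

## 1. Introduction

In an inverse LP problem a point $x^0$ has been observed, and the model is to be corrected by the smallest amount that makes $x^0$ optimal. Most of the theory corrects only the costs. However, the technological coefficients and the resources in a model are often estimates too. Once they may be corrected, the optimality conditions contain products of unknown coefficients and unknown dual prices, and the problem is no longer convex.

In [20, Theorem 2.4], Zhang and Liu reduce the correction of the costs under the $l_1$ norm to an LP problem. In [1], Ahuja and Orlin treat weighted $l_1$ and $l_\infty$ norms and general polynomially solvable problems with linear costs. LP now has a strongly polynomial algorithm, due to OpenAI and accelerated in [14], so the problem of [20] has one as well.

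Less is known when the constraints change. Jiang et al. [12] adjust objective and constraint parameters by smoothing a program with complementarity constraints. Chan and Kaw [6] recover the matrix when the cost vector can be chosen without charge. Kurtz et al. [13] formulate changes of all the data as bilinear programs. Rada et al. [17] show that it is NP-hard to decide whether data in prescribed intervals can make $x^0$ optimal. Adjusting the bounds on the variables is NP-hard already for flows [11], and we keep the bounds fixed. Further references are given in [10]. We know of no earlier polynomial algorithm with a guaranteed ratio when changes of the costs, the matrix and the right-hand side are all charged.

Here we determine how well this problem can be solved in polynomial time. We consider rational LP problems in equality form, with $l_1$ weights of product form on the constraint data. For a feasible $x^0$ we prove a reduction that contains the theorem of [20] as the case in which no equation may change, and derive an approximation scheme from it. For an $x^0$ that violates the equations we obtain the ratio $2+\varepsilon$. A zero infimum is recognized and approached additively. Matching hardness results hold already for unit weights.

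Several ideas come from earlier work. Concentrating an $l_1$ correction in one coordinate is familiar from hyperplane fitting [5] and from the distance to ill-posedness [8]. Grid methods for a few ratios appear in [7, 16]. Our first hardness proof combines the parabola idea of Matsui [15] with a projection of the Klee–Minty cube of the kind studied in [9]. Our second uses two-prover games for norm maximization, as Brieden [4] does.

Section 2 gives the reduction and Section 3 the approximation scheme. In Section 4 we obtain exact solutions for unit weights when the matrix comes from a flow or assignment problem and $x^0$ is a feasible 0–1 vector. Section 5 treats infeasible points, and Section 6 proves the lower bounds.

## 2. General inverse LP problems with adjustable constraints

Consider the problem

$$\text{(BLP)}\qquad \min\{cx \mid Ax=b,\ l\le x\le u\},$$

where $A$ is an $m\times n$ matrix, $l<u$, and infinite bounds are allowed. Let $l\le x^0\le u$, and put

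$$v=(x^0,-1)\in\mathbb R^{n+1},\qquad s=b-Ax^0 .$$

An *adjustment* adds a vector $\theta\in\mathbb R^n$ to $c$ and a vector $d_i\in\mathbb R^{n+1}$ to the $i$th row of $(A\mid b)$, for each $i$. It is *valid* if $x^0$ is an optimal solution of the adjusted problem. Its *size* is

$$|\theta|_\gamma+\sum_{i=1}^m\rho_i|d_i|_\omega,\qquad
|\theta|_\gamma=\sum_{j=1}^n\gamma_j|\theta_j|,\quad |d|_\omega=\sum_{j=1}^{n+1}\omega_j|d_j|. \tag{2.1}$$

Here $\gamma_j,\omega_j\in[0,\infty]$ and $\rho_i\in(0,\infty]$. An infinite weight means that the corresponding cost, column or row cannot change. All vectors measured by $|\cdot|_\gamma$ or $|\cdot|_\omega$ are required to vanish in the coordinates of infinite weight. We speak of *unit weights* if all weights are 1.

Let $I=\{i\mid\rho_i<\infty\}$. After multiplying equation $i$ by $\rho_i$, we may assume $\rho_i=1$ for $i\in I$. The inverse problem is to find the infimum $V$ of the sizes of valid adjustments, with $V=\infty$ if there are none.

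Write $\bar d$ for the first $n$ components of $d\in\mathbb R^{n+1}$. Let $K$ be the cone of all $r\in\mathbb R^n$ with

$$r_j\le0\ \text{ if } x^0_j=l_j,\qquad r_j=0\ \text{ if } l_j<x^0_j<u_j,\qquad r_j\ge0\ \text{ if } x^0_j=u_j .$$

Feasibility and complementary slackness for the adjusted problem take the following form.

**Lemma 2.1.** *An adjustment is valid if and only if $d_iv=s_i$ for all $i$ and there is a multiplier $\pi\in\mathbb R^m$ such that*

$$\pi A+\sum_i\pi_i\bar d_i-c-\theta\in K. \tag{2.2}$$

The vectors $d_i$ enter (2.2) only through one linear combination. This allows us to merge them.

**Lemma 2.2.** *Let $x^0$ be feasible, and take a valid adjustment with multiplier $\pi$. There is a valid adjustment of no greater size, with the same $\theta$ and $\pi$, that changes at most one equation. Any $i\in I$ with largest $|\pi_i|$ can serve as that equation.*

**Proof.** We have $s=0$. If $\pi_k=0$ for all $k\in I$, replace every $d_k$ by zero. Otherwise put

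$$d_i'=\sum_{k\in I}\frac{\pi_k}{\pi_i}\,d_k,\qquad d'_k=0\quad(k\ne i).$$

Then $d_i'v=0$, and the left side of (2.2) is unchanged. Since $|\pi_k/\pi_i|\le1$, we get $|d'_i|_\omega\le\sum_k|d_k|_\omega$. $\square$

If no equation changes, the least size is

$$V_0=\min\{|\theta|_\gamma \mid \pi A-c-\theta\in K\}. \tag{2.3}$$

For $\gamma=\mathbf 1$ this is the problem of [20]. If only equation $i$ changes and $\pi_i$ has sign $\sigma\in\{-1,1\}$, the substitution $z=\pi_id_i$ makes all constraints linear:

$$\begin{aligned}
V_{i\sigma}=\inf\quad& |\theta|_\gamma+\frac{|z|_\omega}{\sigma\pi_i}\\
\text{s.t.}\quad& \pi A+\bar z-c-\theta\in K,\qquad zv=0,\qquad \sigma\pi_i>0 .
\end{aligned} \tag{2.4}$$

When $s=0$, a feasible solution of (2.4) gives the valid adjustment $\theta$, $d_i=z/\pi_i$, whose size is the objective value. Conversely, by Lemma 2.2 every valid adjustment gives a solution of (2.3) or (2.4) whose value is at most its size. Thus we have the following theorem.

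**Theorem 2.3.** *If $x^0$ is feasible, then under the weights (2.1)*

$$V=\min\bigl(\{V_0\}\cup\{V_{i\sigma}\mid i\in I,\ \sigma=\pm1\}\bigr).$$

*The infimum $V$ is attained if and only if one of these problems has a solution of value $V$.*

In two cases the fraction can be removed.

**Corollary 2.4.** *Let $x^0$ be feasible. Suppose that either* (a) *no cost may change, or* (b) *$\omega_{n+1}=0$ and $\gamma_j=\omega_j$ for $j\le n$. Then $V$ is found by solving at most $4m+1$ LP problems.*

**Proof.** In case (b), take a solution of (2.4). If $\sigma\pi_i\le1$, then $\theta-\bar z$ is a solution of (2.3) of no greater value. Otherwise replace $\theta$ by 0 and $\bar z$ by $\bar z-\theta$, and restore $zv=0$ through the last component of $z$. Again the value does not increase. So in both cases we may impose $\theta=0$ in (2.4).

Multiplying the variables by $\tau=1/(\sigma\pi_i)$ gives

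$$\inf\{|z|_\omega\mid \pi A+\bar z-\tau c\in K,\ zv=0,\ \sigma\pi_i=1,\ \tau>0\}.$$

One LP problem tests feasibility. If the test succeeds, replacing $\tau>0$ by $\tau\ge0$ does not change the infimum. $\square$

We shall use the following special case twice. Take unit weights, $l=0$, $u_1>1$ and the feasible point $x^0=(1,0,\dots,0)$. Fix $\pi$, and put $r=\pi A-c$ and $t=\|\pi\|_\infty$. The equation $zv=0$ says $z_{n+1}=z_1$, so the columns can be treated separately. By Lemma 2.2, the least size of a valid adjustment with multiplier $\pi$ is

$$\Phi(\pi)=\frac{|r_1|}{\max\{1,t/2\}}+\frac{\sum_{j\ge2}\max\{r_j,0\}}{\max\{1,t\}} . \tag{2.5}$$

**Example 2.5.** Take $\min\{x_1-2x_2\mid x_1=1,\ 0\le x_1,x_2\le2\}$ and $x^0=(1,0)$. Then $r=(\pi-1,2)$. We have $\Phi(\pi)=\pi-1+2/\pi$ on $[1,2]$ and $\Phi\ge2$ elsewhere. Hence $V=2\sqrt2-1$, whereas $V_0=2$. The best adjusted problem has objective $\sqrt2x_1-2x_2$ and equation $x_1-\sqrt2x_2=1$. In particular, $V$ need not be the value of any rational LP problem.

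The infimum need not be attained. For example, suppose that the weights are 1, $x^0$ is feasible and the rows of $A$ are dependent. In (2.4) take $\theta=0$, $\bar z=c$, and let $\pi$ tend to infinity with $\pi A=0$. This gives $V=0$ even if $x^0$ is not optimal. In applications, redundant equations should therefore be deleted first.

## 3. An approximation scheme

From now on the data are rational, and $L$ denotes the encoding length of the problem in question. We take $\varepsilon$ to be the reciprocal of a positive integer. In (2.4) the region is unbounded and the denominator may approach zero, so we give a version of the grid method that allows both.

**Lemma 3.1.** *Fix $q\ge1$. Let $X$ be a rational polyhedron, and let $f_0,\dots,f_q,g_1,\dots,g_q$ be rational affine functions with all $f_k\ge0$ on $X$. Put*

$$W=\inf\Bigl\{f_0(\xi)+\sum_{k=1}^q\frac{f_k(\xi)}{g_k(\xi)}\ \Bigm|\ \xi\in X,\ g_1(\xi),\dots,g_q(\xi)>0\Bigr\}.$$

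*By solving $O(\log L+\varepsilon^{-q})$ LP problems of length polynomial in $L$ and $\log(1/\varepsilon)$, one can decide whether $W=0$, $0<W<\infty$ or $W=\infty$. In the first two cases one also finds a point of value at most $\varepsilon$ and $(1+\varepsilon)W$, respectively.*

**Proof.** Put $g_0=1$. Call $(\lambda_0,\dots,\lambda_q)\ge0$ *attainable* if the system

$$\xi\in X,\qquad g_k(\xi)>0,\qquad f_k(\xi)\le\lambda_kg_k(\xi)\qquad(k=0,\dots,q) \tag{3.1}$$

has a solution. One LP problem, maximizing a common lower bound on the $g_k$, decides this. Increasing a component preserves attainability. Let $\lambda^*$ be the infimum of the numbers $\lambda$ for which $(\lambda,\dots,\lambda)$ is attainable. Then $\lambda^*\le W\le(q+1)\lambda^*$.

By Motzkin's transposition theorem and Cramer's rule, solvability of a system of weak and strict linear inequalities depends only on the signs of the subdeterminants of its augmented matrix. Set all $\lambda_k=\lambda$ and clear the denominators of the data. The subdeterminants are then polynomials in $\lambda$ of degree at most $q+1$, with integer coefficients of length $L^{O(1)}$. Cauchy's root bound gives a computable integer $B=L^{O(1)}$ such that each has constant sign on $(0,2^{-B}]$ and on $[2^B,\infty)$.

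If $\lambda=2^B$ fails, then $W=\infty$. If $\lambda=2^{-B}$ succeeds, then $W=0$, and we solve (3.1) with $\lambda=\varepsilon/(q+1)$. Otherwise, bisection on the exponent uses $O(\log L)$ tests to find $\lambda$ such that $\lambda$ succeeds and $\lambda/2$ fails. Thus

$$\lambda/2\le W\le(q+1)\lambda .$$

Let $\kappa=\varepsilon\lambda/(2q+4)$. Take a point of value less than $W+\kappa$, and round its $q+1$ terms up to multiples of $\kappa$. The resulting vector is attainable, and its sum is at most

$$W+(q+2)\kappa\le(1+\varepsilon)W .$$

It is therefore enough to find an attainable vector of least sum on the grid of step $\kappa$ in $[0,2(q+1)\lambda]^{q+1}$.

Each coordinate has $O(1/\varepsilon)$ values. For each choice of the first $q-1$ coordinates, start with $\lambda_{q-1}$ smallest and $\lambda_q$ largest. Lower $\lambda_q$ after a success and raise $\lambda_{q-1}$ after a failure. By monotonicity, this walk meets every minimal attainable pair in $O(1/\varepsilon)$ tests. $\square$

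After splitting $\theta$ and $z$ into positive and negative parts, (2.4) has the form in Lemma 3.1 with $q=1$. It has $O(m+n)$ variables and $O(n)$ constraints. The method is now as follows.

*Step 1:* Solve (2.3).

*Step 2:* For every $i\in I$ and $\sigma=\pm1$, apply Lemma 3.1 to (2.4).

*Step 3:* Take the best solution found and add $\theta$ to $c$. If the solution comes from (2.4), also add $z/\pi_i$ to row $i$ of $(A\mid b)$.

Theorem 2.3 and Lemma 3.1 give our main algorithmic result.

**Theorem 3.2.** *Let $x^0$ be feasible, let the data be rational, and let the weights have the form (2.1). The method solves $O(m(\log L+1/\varepsilon))$ LP problems and runs in time polynomial in $L$ and $1/\varepsilon$. It decides whether $V=0$, $0<V<\infty$ or $V=\infty$. In the first two cases it returns a valid adjustment of size at most $\varepsilon$ and $(1+\varepsilon)V$, respectively, which changes at most one equation.*

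Two variants can be handled in the same way. First, Lemma 2.2 preserves $\pi$, so the multiplier may be required to lie in a given rational polyhedron, for example to keep the dual prices bounded. Second, suppose that the equations form a fixed number $q$ of classes, each with its own column weights $\omega$. Applying Lemma 2.2 within each class leaves at most $(2m+1)^q$ problems with at most $q$ fractions each. Lemma 3.1 again gives a fully polynomial scheme.

## 4. Inverse flow and assignment problems

If the subdeterminants of $A$ and the components of $x^0$ are small integers, (2.4) can be solved exactly.

**Theorem 4.1.** *Let the weights be 1 and let $x^0$ be feasible and integral. Let $A$ be integral, with all subdeterminants at most $\Delta\ge1$ in absolute value. Then $V$ can be computed as an algebraic number in time polynomial in $L$, $\Delta$ and $\|x^0\|_1$. An adjustment of size $V$ is found if one exists.*

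**Proof.** Fix $i$ and $\sigma$. Split $\pi,\theta,z$ into positive and negative parts and introduce slacks for $K$. The constraints of (2.4) other than $\sigma\pi_i>0$ then define a polyhedron $X=\{\xi\ge0\mid M\xi=(c,0)\}$. Let $Q\subseteq\mathbb R^3$ be its image under

$$T\xi=(a,\nu,t)=\Bigl(\sum_j(\theta_j^++\theta_j^-),\ \sum_j(z_j^++z_j^-),\ \sigma\pi_i\Bigr).$$

Then

$$V_{i\sigma}=\inf\{a+\nu/t\mid(a,\nu,t)\in Q,\ t>0\}. \tag{4.1}$$

Every value of $t$ occurs in $Q$, and $a$ and $\nu$ can be increased freely. Hence $Q$ has dimension three.

In the first $n$ rows of $M$, each nonzero column is, up to sign, a row of $A$ or a unit vector. The last row has $l_1$ norm $2\|v\|_1$. So all subdeterminants of $M$ are at most $D=2\|v\|_1\Delta$ in absolute value.

A facet of $Q$ is the image of a face of $X$. The direction space of that face is the kernel of a column submatrix of $M$. By Cramer's rule it is spanned by integer vectors with at most $n+2$ nonzero entries, each at most $D$ in absolute value. Their images have entries at most $N=(n+2)D$ in absolute value. The cross product of two independent images is a normal of the facet.

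Thus every facet has an integer normal with entries at most $2N^2$ in absolute value. Maximizing each of these $O(N^6)$ linear functions over $T(X)$ gives an explicit description of $Q$.

Now (4.1) asks for the infimum of $\lambda$ subject to $(a,\nu,t)\in Q$, $t>0$ and $at+\nu\le\lambda t$. This system has four variables and degree two. Cylindrical algebraic decomposition is polynomial in a fixed number of variables [3]. It gives the infimum, and a minimizer if there is one.

Finally, $Q\cap\{t\ge0\}$ lies in the nonnegative orthant, so a minimizer is a combination of at most four of its vertices and extreme rays. These are rational and polynomially many. Each is lifted to a point or ray of $X$ by an LP problem, and the same combination of the lifts solves (2.4). Theorem 2.3 completes the proof. $\square$

For an assignment problem or a minimum cost flow problem with a feasible 0–1 point $x^0$, we have $\Delta=1$ and $\|x^0\|_1\le n$. With unit weights, the inverse problem is therefore solved exactly in polynomial time. The adjusted problem retains all but at most one of the original equations.

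## 5. Inverse problems with an infeasible point

Suppose now that $s\ne0$. We may assume that $s_i=0$ for $i\notin I$, and that some $w$ with $wv=1$ vanishes in the coordinates of infinite weight. Otherwise $V=\infty$. Choose such a vector $w^0$ with least $|w^0|_\omega$, and put

$$\mu=|w^0|_\omega,\qquad S=\sum_i|s_i|,\qquad F=S\mu .$$

Then $F$ is the least size of an adjustment that makes $x^0$ feasible.

Every violated equation must now change. Call an adjustment *simple* if, for some $i\in I$ and vectors $w,e$ with $wv=1$ and $ev=0$,

$$d_i=s_iw+e,\qquad d_k=s_kw\quad(k\ne i).$$

Its *nominal size* is $|\theta|_\gamma+S|w|_\omega+|e|_\omega$, which is at least its size.

**Lemma 5.1.** *For every valid adjustment of size $Z$ there is a simple valid adjustment of nominal size at most $\min\{2Z,\ Z+2F\}$.*

**Proof.** Keep $\theta$ and the multiplier $\pi$, and choose $i\in I$ with largest $|\pi_i|$. If $\pi_i=0$, take $w=w^0$ and $e=0$. Otherwise, for any $w$ with $wv=1$, put

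$$e=\sum_{k\in I}\frac{\pi_k}{\pi_i}(d_k-s_kw). \tag{5.1}$$

Then $ev=0$ and (2.2) is preserved. The terms with $s_k=0$ contribute at most $\sum_{s_k=0}|d_k|_\omega$ to $|e|_\omega$, which is their original size. It remains to choose $w$ and to account for the other rows.

For $s_k\ne0$ put $w_k=d_k/s_k$ and $\lambda_k=\pi_ks_k/\pi_i$, so that $w_kv=1$ and $|\lambda_k|\le|s_k|$. Divide the nonzero $\lambda_k$ into two classes by sign. Let $P\ge Q$ be the sums of $|\lambda_k|$ over the two classes, and put $R=S-P-Q\ge0$. Let $w'$ and $w''$ be the corresponding averages of the $w_k$ with weights $|\lambda_k|$, using $w^0$ for an empty class. Write $a=|w'|_\omega$ and $a'=|w''|_\omega$. Then $a,a'\ge\mu$, and by convexity

$$\sum_{s_k\ne0}|d_k|_\omega=\sum_{s_k\neq0}|s_k|\,|w_k|_\omega\ \ge\ C:=Pa+Qa'+R\mu .$$

These rows contribute $\pm\bigl(Pw'-Qw''-(P-Q)w\bigr)$ to (5.1). Including the term $S|w|_\omega$, their contribution to the nominal size is at most

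$$T_0=C+2P\mu\quad\text{for }w=w^0,\qquad T_1=Sa+Q(a+a')\quad\text{for }w=w' .$$

Clearly $T_0\le C+2F$, so it suffices to show $\min\{T_0,T_1\}\le2C$. If $T_0>2C$, then $2P\mu>C\ge Pa+(Q+R)\mu$, that is,

$$(P-Q-R)\mu>P(a-\mu)\ge0 .$$

In particular $P>Q+R$. Consequently

$$\begin{aligned}
2C-T_1&=(P-Q-R)a-Q(a-a')+2R\mu\\
&\ge(P-Q-R)\mu-P(a-\mu)>0 .\qquad\square
\end{aligned}$$

**Theorem 5.2.** *Let the data be rational, let the weights have the form (2.1), and let $x^0$ be any point satisfying the bounds. In time polynomial in $L$ and $1/\varepsilon$ one can decide whether $V=0$, $0<V<\infty$ or $V=\infty$. In the first two cases one finds a valid adjustment of size at most $\varepsilon$ and*

$$(1+\varepsilon)\min\{2V,\ V+2F\},$$

*respectively. Here $F$ is the least size needed for feasibility alone.*

**Proof.** The case $s=0$ is Theorem 3.2. Otherwise let $W$ be the infimum of the nominal sizes of simple valid adjustments. By Lemma 5.1, $V\le W\le\min\{2V,V+2F\}$.

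Enumerate $i\in I$ and the signs $\sigma,\tau\in\{-1,0,1\}$ of $\pi_i$ and $\pi s$. If both are nonzero, the substitutions $y=(\pi s)w$ and $z=\pi_ie$ give

$$\begin{aligned}
\inf\quad&|\theta|_\gamma+\frac{S|y|_\omega}{\tau\,\pi s}+\frac{|z|_\omega}{\sigma\pi_i}\\
\text{s.t.}\quad&\pi A+\bar y+\bar z-c-\theta\in K,\qquad yv=\pi s,\qquad zv=0,\\
&\tau\,\pi s>0,\qquad\sigma\pi_i>0 .
\end{aligned}$$

If $\tau=0$, then $w$ does not affect (2.2). We impose $\pi s=0$ and $y=0$, take $w=w^0$, and replace the first fraction by $F$. If $\sigma=0$, we impose $\pi_i=0$ and $z=0$, take $e=0$, and delete the second fraction. In each case the corresponding strict inequality is dropped.

Thus $W$ is the least value of at most $9m$ problems to which Lemma 3.1 applies with $q=2$. $\square$

## 6. Limits of the method

The reductions below use extra columns to keep the multiplier near a nonempty rational polytope $G=\{\pi\mid\pi p_j\le q_j \text{ for all } j\}$. Write $\delta(\pi)$ for the $l_\infty$ distance from $\pi$ to $G$. Hoffman's error bound and Cramer's rule [19, Chapter 10] give an integer $h$, computable in polynomial time, such that

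$$\delta(\pi)\le h\max_j\,\max\{\pi p_j-q_j,0\}\qquad\text{for all }\pi. \tag{6.1}$$

By *penalty columns of strength $H$* we mean variables with columns $Hp_j$, costs $Hq_j$ and value 0 in $x^0$. Throughout this section $l=0$ and $u=\infty$.

**Theorem 6.1.** *It is NP-hard to decide whether $V\le2$, even for unit weights and a feasible point $x^0=(1,0,\dots,0)$.*

**Proof.** Take a 3-SAT formula with $k$ variables and three literals per clause. Let $G$ consist of the vectors $(\pi_0,\dots,\pi_k)$ with

$$\pi_0=1+\pi_1,\qquad \pi_{i+1}/5\le\pi_i\le1-\pi_{i+1}/5\quad(i=1,\dots,k), \tag{6.2}$$

where $\pi_{k+1}=0$, for which the literals of each clause sum to at least $4/5$. A literal is read as $\pi_i$ or $1-\pi_i$. Then $G\subseteq[1,2]\times[0,1]^k$, and $G$ contains $(\frac32,\frac12,\dots,\frac12)$.

Put $\varphi(y)=y(1-y)$. By (6.2),

$$\varphi(\pi_i)\ge\varphi(\pi_{i+1}/5)=\frac{4\pi_{i+1}+\varphi(\pi_{i+1})}{25},$$

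with equality exactly when $\pi_i$ is an endpoint of its interval. Hence on $G$

$$\varphi(\pi_1)\ge\psi(\pi):=4\sum_{i=2}^k25^{1-i}\pi_i, \tag{6.3}$$

with equality exactly when all of $\pi_1,\dots,\pi_k$ are endpoints. For such a solution of (6.2), each of them is at most $1/5$ or at least $4/5$, and all $2^k$ patterns occur. A clause inequality then holds exactly when one of its literals is at least $4/5$. So equality in (6.3) occurs on $G$ if and only if the formula is satisfiable.

Choose the first two columns and costs so that

$$r_1=\pi_0-2,\qquad r_2=3\pi_0-2-\psi(\pi).$$

Add penalty columns of strength $60h$, and let $b$ be the first column. On $G$ we have $t=\pi_0\in[1,2]$ and $r_2>0$, so (2.5) gives

$$\Phi(\pi)=2-\pi_0+\frac{3\pi_0-2-\psi(\pi)}{\pi_0}=2+\frac{\varphi(\pi_1)-\psi(\pi)}{\pi_0}\in\Bigl[2,\frac94\Bigr].$$

At distance $\delta$ from $G$, the penalty columns contribute at least $60\delta/(2+\delta)$ to $\Phi$. For $\delta\ge1$ this is at least 20. For $\delta<1$ it is at least $20\delta$. On $[-3,3]^{k+1}$ the contributions of the first two columns are Lipschitz in the $l_\infty$ norm, with constants 4 and 11. So for $\delta<1$, moving to a nearest point of $G$ does not increase $\Phi$.

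Therefore $V=\min_G\Phi$, and this equals 2 exactly when the formula is satisfiable. $\square$

For the remaining bounds we use the following consequence of the PCP and parallel repetition theorems [2, 18]. An instance of *label cover* is a bipartite graph whose left vertices have equal positive degree, with a map $\chi_e:\{1,\dots,R\}\to\{1,\dots,R\}$ on every edge. A labelling of the vertices satisfies $e$ if $\chi_e$ sends the left label to the right label. For each $\eta>0$ there is an $R$ for which it is NP-hard to distinguish satisfiable instances from those in which at most a fraction $\eta^2$ of the edges can be satisfied. By duplicating labels, we may assume that $R$ is a power of two.

**Lemma 6.2.** *Fix a rational $\eta\in(0,\frac12)$. Consider nonempty rational polytopes $G\subseteq[-1,1]^m$, given by inequalities, with $m\ge1/\eta$ and $\sum_i\pi_i=0$ on $G$. It is NP-hard to distinguish the following cases:*

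(Y) *$G$ contains a point of $\{-1,1\}^m$;*

(N) *$\|\pi\|_1\le\eta m$ for all $\pi\in G$.*

**Proof.** Give each left vertex $a$ a vector $y_a\in\mathbb R^R$ of nonnegative masses with sum at most 1. For each right vertex, require that the images of $y_a$ under the maps $\chi_e$ be the same for all edges $e$ at that vertex. Let $Y$ be a Hadamard matrix of order $R$. Form $\pi$ from the blocks $Yy_a$ and $-Yy_a$, repeating all blocks equally often if necessary to get $m\ge1/\eta$.

Since $Y$ is invertible, these conditions are linear in $\pi$. They define a polytope of the required kind, containing 0. A satisfying labelling gives unit vectors $y_a$, and hence case (Y).

Now take any point of $G$. Label each left vertex by an index of largest mass. Label each right vertex at random according to its common image vector, assigning any missing mass arbitrarily. An edge at $a$ is satisfied with probability at least $\|y_a\|_\infty$. In the negative case of label cover, the average of $\|y_a\|_\infty$ is therefore at most $\eta^2$. Moreover,

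$$\|Yy_a\|_1\le\sqrt R\,\|Yy_a\|_2=R\|y_a\|_2\le R\sqrt{\|y_a\|_\infty}.$$

Concavity of the square root gives (N). $\square$

**Theorem 6.3.** *Unless P = NP, no polynomial algorithm approximates the infimum of the sizes of valid adjustments*

(a) *within a constant ratio less than 2, for unit weights and points $x^0$ that need not be feasible;*

(b) *within any constant ratio, for feasible $x^0$, if size means the $l_p$ norm of the vector of all changes, with $p\in(1,\infty]$ fixed;*

(c) *within any constant ratio, for feasible $x^0$, if size means an $l_1$ norm with an arbitrary positive weight on each coefficient.*

**Proof.** Take $G$ from Lemma 6.2 and put $C=m/\eta$. In each construction we include penalty columns of strength $H=hC(2m+1)/\eta$. They need no adjustment when $\pi\in G$.

All weights below are at least 1, so an adjustment of size at most $C$ changes each coefficient by at most $C$. Let $\pi$ be the multiplier of such a valid adjustment, and let $\delta=\delta(\pi)$. By (2.2) and (6.1),

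$$H\delta/h\le C(\|\pi\|_1+1)\le C(m+1+m\delta),$$

which forces $\delta\le\eta$. In case (N) we therefore have

$$\|\pi\|_\infty\le1+\eta,\qquad\|\pi\|_1\le2\eta m. \tag{6.4}$$

The lower bounds proved below are at most $C$, so we may assume (6.4) in proving them.

(a) Add two zero columns with costs $m/2$ and $-m/2$, both of value 1 in $x^0$, and take $b=\mathbf 1$. Then $s_i=1$ and $\|v\|_\infty=1$, so $\|d_i\|_1\ge1$ for every $i$.

In case (Y), let $\pi\in G\cap\{-1,1\}^m$. In row $i$, put a 1 in the first column if $\pi_i=1$, and in the second column if $\pi_i=-1$. Since $\sum_i\pi_i=0$, this is a valid adjustment of size $m$.

In case (N), take a valid adjustment of size $Z$. Subtracting the equations (2.2) of the two columns gives

$$\begin{aligned}
m&\le\sum_i|\pi_i|\,\|d_i\|_1+\|\theta\|_1\\
&=\|\pi\|_1+\sum_i|\pi_i|(\|d_i\|_1-1)+\|\theta\|_1\\
&\le2\eta m+(1+\eta)(Z-m).
\end{aligned}$$

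Hence $Z\ge(2-3\eta)m$.

(b) Add one zero column with cost $-1$, and take $x^0=0$ and $b=0$. Let $p'<\infty$ be the exponent conjugate to $p$. In case (Y), replacing this column by $-\pi/m$ is valid and has size $m^{-1/p'}$.

In case (N), condition (2.2) for this column and Hölder's inequality give $1\le Z\,\|(\pi,1)\|_{p'}$. By (6.4) and $\eta m\ge1$,

$$\|(\pi,1)\|_{p'}^{p'}\le2^{p'}\eta m+1\le3^{p'}\eta m .$$

Hence $Z\ge\frac13\eta^{-1/p'}m^{-1/p'}$.

(c) Add $m$ zero columns, numbered $1,\dots,m$, each with cost $-1$, and take $x^0=0$ and $b=0$. Give the matrix entries $(j,j)$ weight 1 and all other coefficients weight $1/\eta$. In case (Y), setting entry $(j,j)$ to $-\pi_j$ for every $j$ is valid and has size $m$.

In case (N), let $Z_j$ be the size of the change in column $j$ and its cost. Conditions (2.2) and (6.4) give $1\le(|\pi_j|+2\eta)Z_j$. By the Cauchy–Schwarz inequality,

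$$Z\ge\sum_{j=1}^m\frac1{|\pi_j|+2\eta}\ge\frac{m^2}{\|\pi\|_1+2\eta m}\ge\frac m{4\eta}.$$

The ratios between the two cases are at least $2-3\eta$, $\frac13\eta^{-1/p'}$ and $1/(4\eta)$, respectively. Taking $\eta$ small proves the three assertions. $\square$
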